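# Complexity of Shift Bribery with Few Voters: The Role of the Scoring Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized by the number of voters, Shift Bribery is known to be fixed-parameter tractable for the standard committee rules built on approval scores, and W[1]-hard for those built on Borda scores. We ask which property of the scores is responsible. First, we consider rules that elect the $k$ highest-scoring of $m$ candidates, under any scoring function whose largest and smallest nonzero score differences are polynomially related. Here only the number of distinct scores matters: the problem is fixed-parameter tractable if this number is $m^{o(1)}$ and W[1]-hard if it is $m^{\Omega(1)}$. The hardness result uses general prices, and holds for unit prices if the scores are convex or concave. Second, we locate the threshold for Chamberlin–Courant and single-winner rules with polynomially bounded integer scores that are convex or concave. This threshold lies elsewhere. For example, with rounded harmonic scores the problem is tractable for Chamberlin–Courant, but hard for the rule that picks the $k$ best candidates.

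## 1 Introduction

We study how the scoring function of a committee election affects the complexity of campaigning when there are few voters. In Shift Bribery, introduced by Elkind et al. [8], we pay voters to move a preferred candidate up in their rankings, and we want this candidate to be elected within a given budget. Elections with few voters and many candidates arise, for example, when a small jury shortlists applicants.

Bredereck, Faliszewski, Niedermeier, and Talmon [4] initiated the study of this problem for committee elections. With the number $n$ of voters as the parameter, they showed that it is tractable for SNTV, Bloc, and Chamberlin–Courant with approval scores. They also showed that it is W[1]-hard for Borda, $k$-Borda, and Chamberlin–Courant with Borda scores. They concluded that with few voters the complexity depends mainly on the underlying scores.

Approval and Borda scores differ in many ways, however. Borda scores are all distinct, they are evenly spaced, and they decay slowly. Which of these properties causes the hardness? And is the answer the same for both families of rules? Our answers are as follows (see Table 1 for examples).

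1. For rules that elect the $k$ best candidates, and scoring functions of polynomial spread (see Section 2), neither spacing nor decay matters. The problem is in FPT if there are $m^{o(1)}$ distinct scores, and W[1]-hard if there are $m^{\Omega(1)}$. The hardness result uses general prices, but unit prices suffice for convex or concave scores. The assumption on the spread cannot be dropped unless FPT = W[1].

2. For Chamberlin–Courant and single-winner rules with polynomially bounded integer scores, the shape does matter. Convex scores give W[1]-hardness if polynomially many positions are worth a constant fraction of the top score. Concave scores give W[1]-hardness if there are $\Omega(m)$ distinct scores. Below these thresholds the problem is in FPT.

Each pair of conditions is exhaustive except for oscillating scoring functions, which meet the hardness condition for infinitely many $m$ but not for all large $m$. We do not classify those.

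The closest earlier result is the W[1]-hardness for Borda [4, Theorem 2]. We adapt its idea of selecting a vertex through oppositely ordered votes, and we use the theorem itself for unit prices. Bredereck et al. [3] studied how the prices affect the parameterized complexity for three single-winner rules, and Boehmer et al. [2] studied the counting variant. Faliszewski et al. [12] gave an approximation scheme for all single-winner scoring rules. Dichotomies over scoring rules are known for Possible Winner, control, and classic bribery (see [1, 13]), but they concern elections with many voters. We are not aware of such a classification of Shift Bribery for few voters.

The main obstacle is balancing the candidates' scores. The usual tool for arbitrary scoring functions, taking all cyclic shifts of a vote, needs $m$ voters. For Borda one can pair a vote with its reverse, but this relies on the symmetry of Borda scores. We instead use the sunflower lemma to find many disjoint, constant-size tuples of positions with almost equal total scores. Using sunflowers to find disjoint sets with equal sums is a classical idea; see Erdős and Sárközy [10].

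## 2 Preliminaries

**Elections and Scoring Functions.** We write $[n]=\{1,\dots,n\}$. An election has $m$ candidates and $n$ voters, and each voter ranks all candidates, with position 1 at the top. A *scoring function* $w$ provides, for each $m\ge2$ and in time polynomial in $m$, integers $w_1\ge\dots\ge w_m=0$ with $w_1>0$. A voter gives $w_i$ points to the candidate in position $i$. Rescaling the scores or adding a constant does not affect our rules, so rational scores are covered as well.

Let $\Delta_i=w_i-w_{i+1}$. Position $i$ is a *step* if $\Delta_i>0$, and then $\Delta_i$ is its *height*. We write $d(m)$ for the number of steps, so there are $d(m)+1$ distinct scores. We say that $w$:

- is *polynomially bounded* if $w_1\le m^{O(1)}$;
- has *polynomial spread* if $w_1$ is at most $m^{O(1)}$ times the smallest height of a step;
- is *convex* if $\Delta_1\ge\dots\ge\Delta_{m-1}$, and *concave* if $\Delta_1\le\dots\le\Delta_{m-1}$.

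Every polynomially bounded function has polynomial spread. So do the harmonic (Dowdall) scores $1/i$.

**Voting Rules.** A committee is a set of $k$ candidates. Under the *best-$k$ rule* for $w$ (see [7]), the score of a committee is the sum of its members' scores. A candidate then belongs to a winning committee exactly if at most $k-1$ candidates have strictly higher scores.

Under the *Chamberlin–Courant (CC) rule* for $w$ [5], each voter contributes only the points of his or her highest-ranked committee member, called the voter's *representative*. Under both rules, all committees of maximum score win. For $k=1$ both coincide with the single-winner scoring rule.

**Parameterized Complexity.** We use the standard notions from [6]. The parameter of Shift Bribery is always $n$. We assume that $o(\cdot)$ conditions hold with a computable rate of convergence. Without this, our algorithms still run in time $f(n)|I|^{O(1)}$ on instance $I$, but $f$ need not be computable.

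In Multicolored Independent Set, we are given a graph with $h$ color classes of $q$ vertices each and with no edges inside a class. We ask for an independent set with one vertex of each color. This problem is W[1]-hard for the parameter $h$. Under the Exponential Time Hypothesis (ETH), it has no $f(h)N^{o(h)}$-time algorithm, where $N$ is the input size [6].

**Combinatorial Tools.** Every family of more than $R!\,(M-1)^R$ sets of size $R$ contains a *sunflower* of $M$ sets, that is, $M$ sets whose pairwise intersections all coincide [9]. Every sequence of $M$ distinct numbers has a monotone subsequence of length at least $\sqrt M$ [11]. Both objects can be found in polynomial time (for sunflowers, see [6]).

## 3 Shift Bribery

**Definition 1.** An instance of Shift Bribery consists of an election, a candidate $p$, a committee size $k$, a budget $B$, and a nondecreasing price function $\pi_v$ with $\pi_v(0)=0$ for each voter $v$. A *shift action* moves $p$ up by some number $s_v\ge 0$ of positions in each vote $v$. It is *affordable* if $\sum_v\pi_v(s_v)\le B$. The question is whether some affordable action puts $p$ in a winning committee.

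*Unit prices* are given by $\pi_v(s)=s$. When $p$ passes the candidate in position $i$, that candidate loses $\Delta_i$ points and $p$ gains them.

| Score of position $i$ | Best-$k$ | CC and single-winner |
|---|---|---|
| $m-i$ (Borda) | W[1]-hard [4] | W[1]-hard [4] |
| $(m-i)^2$ | W[1]-hard | W[1]-hard |
| $\max(\lceil\sqrt m\rceil-i,0)$ | W[1]-hard | W[1]-hard |
| $\lfloor m^3/i\rfloor-m^2$ (rounded harmonic) | W[1]-hard | FPT |
| $\min(m-i,\lceil\sqrt m\rceil)$ | W[1]-hard | FPT |
| $\max(\lceil\log_2 m\rceil+1-i,0)$ | FPT | FPT |

*Table 1: Examples for Theorems 1 and 2. The hardness entries hold for unit prices, and the FPT entries hold for arbitrary prices.*

Section 4 develops the constructions shared by all our hardness proofs. Section 5 treats best-$k$ rules, and Section 6 treats CC rules.

## 4 General Results

In this section $w$ has polynomial spread. We rescale it so that every step has height at least 1 and $w_1\le m^\rho$ for a constant integer $\rho$. The scores of any two distinct steps then differ by at least 1.

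Our reductions map a source instance of size $N\ge2$ to an election with $m=N^{O(1)}$ candidates. By "$m$ is large" we mean that the constant exponent is chosen large enough.

A *window* $[x,y]$ is an interval of positions, and its steps are those among $x,\dots,y-1$. We first encode the source instance inside a window, and only later fill the remaining positions.

**Definition 2.** A *core* for a source instance in a window $[x,y]$ consists of $p$, a set of *rivals*, $n$ partial votes that give these candidates distinct positions in $[x,y]$, price functions, and a budget, such that:

- **(C1)** after every affordable action, $p$ is within $[x,y]$ in all votes and has score less than $nw_x$;
- **(C2)** the source instance is a yes-instance if and only if, after some affordable action, no rival has a higher score than $p$.

Neither condition depends on how the other positions are filled. Note also that the score of $p$ is always at least $nw_y$.

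The following lemma replaces the reversal of votes. The *value* of a tuple $t=(t_1,\dots,t_r)$ of positions is $\sigma(t)=\sum_j w_{t_j}$.

**Lemma 1.** *For each $\gamma>0$ there are constants $R$ and $\alpha>0$ such that the following holds for large $m$. Given a set $S$ of at least $m^\gamma$ steps, one can compute in polynomial time a number $r\le R$ and a list of at least $m^\alpha$ tuples from $S^r$ such that:*

1. *any two values of these tuples differ by at most $1/m$;*
2. *each coordinate is strictly increasing or strictly decreasing along the list, and both kinds of coordinates occur.*

*Proof.* Let $s=|S|$ and $R=\lceil2(\rho+2)/\gamma\rceil$, so that $s^{R/2}\ge m^{\rho+2}$. The values of the tuples in $S^R$ lie in $[0,Rm^\rho]$. Hence some interval of length $1/m$ contains the values of at least
$$\frac{s^R}{Rm^{\rho+1}}\ \ge\ \frac mR\,s^{R/2}\ >\ R!\,s^{R/2}$$
tuples. View each of these tuples $t$ as the set $\{(j,t_j):j\in[R]\}$, and take a sunflower of $\lceil\sqrt s\rceil$ such sets.

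On the sunflower, each coordinate is either constant or takes pairwise distinct values. Delete the constant coordinates, which changes all values by the same amount. For each remaining coordinate in turn, pass to a subsequence on which it is monotone. At least $m^\alpha$ tuples survive, where $\alpha=\gamma/2^{R+1}$.

If all coordinates moved in the same direction, then the values of consecutive tuples would differ by at least 1. Thus both directions occur. ∎

**Lemma 2.** *Fix $\gamma>0$ and let $m$ be large. Given an instance of Multicolored Independent Set with $h$ colors and a window with at least $m^\gamma$ steps, one can compute in polynomial time a core in this window with $n=\Theta(h)$ votes.*

*Proof.* Apply Lemma 1 to the steps of the window. Let $J^+$ be the set of increasing coordinates and $J^-$ the set of decreasing ones.

*The rivals.* There is an *edge rival* for each edge of the graph. There is also a *consistency rival* $f(i,j,j',u)$ for all $i\in[h]$, $j\in J^+$, $j'\in J^-$, and $u\in[q-1]$. Let $Z$ be the number of rivals.

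*The tuples.* Split the list by value into a lower half and an upper half. Since $m$ is large, we can take a set $H$ of $q+(q+1)Z$ tuples from the upper half. In list order, we divide $H$ as
$$G_0,\ a^1,\ G_1,\ a^2,\ \dots,\ a^q,\ G_q .$$
Each $a^v$ is a single tuple. Each *gap* $G_u$ consists of $Z$ tuples, one reserved for each rival.

Let $\sigma^-$ and $\sigma^+$ be the smallest and largest values in $H$, and let $t^+\in H$ have value $\sigma^+$. Let $\mu\ge1$ be the smallest height of a step that occurs in a tuple of $H$, say as coordinate $j^*$ of $t^*\in H$.

Finally, give each rival $c$ its own tuple $\ell^c$ from the lower half, so that $\sigma(\ell^c)\le\sigma^-$. In doing so, skip the tuple whose coordinate $j^*$ equals $t^*_{j^*}+1$, if there is one.

*The voters.* The votes come in *groups* of $r$. Assigning tuple $t$ to a candidate in a group means that, for each $l\in[r]$, the $l$-th vote of the group ranks this candidate in position $t_l$. Distinct tuples differ in every coordinate, so they never collide.

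1. For all $i\in[h]$ and $j\in[r]$ there is a *selection group* $X(i,j)$. Each rival is assigned its reserved tuple from one of the gaps, as follows.
   - Rival $f(i,j,j',u)$ uses $G_u$ in both $X(i,j)$ and $X(i,j')$.
   - An edge incident to the $v$-th vertex of color $i$ uses $G_{v-1}$ in $X(i,j)$ for $j\in J^+$, and $G_v$ for $j\in J^-$.
   - In all other cases, a rival uses $G_0$ in $X(i,j)$ for $j\in J^+$, and $G_q$ for $j\in J^-$.

   We call the $j$-th vote of $X(i,j)$ *open*, and we call $a^1_j,\dots,a^q_j$ its *landing positions*. Candidate $p$ is assigned $a^1$, except that in the open vote $p$ is ranked in the landing position closest to the bottom.

2. There are $hr$ *bonus groups*, in which $p$ is assigned $t^+$ and each rival $c$ is assigned $\ell^c$.

3. There is one *handicap group*. Each rival $c$ is assigned $\ell^c$. Candidate $p$ is assigned $t^*$, except that in vote $j^*$ it is ranked one position lower, and so loses $\mu$ points.

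In total there are $g=2hr+1$ groups and $n=rg$ votes. Since $m$ is large, $g<m$.

*Prices and budget.* Let $\sigma_0$ be the initial score of $p$ from the $r$ open votes of one color, and set $B=h(\sigma^+-\sigma_0)$. In an open vote, a shift to a landing position costs the number of points that $p$ gains, which is at most $B$. A shift that ends between two landing positions costs as much as the shift to the higher one. Every other nonzero shift, in any vote, costs $B+1$. Clearing denominators makes these numbers integers.

Condition (C1) holds because $p$ cannot afford to leave the window, and because in the handicap group $p$ is ranked below one of the window's steps.

*The effect of shifts.* Moving $p$ on to the next landing position is free and never hurts. We may therefore describe an affordable action by numbers $v(i,j)\in[q]$, where $p$ ends in position $a^{v(i,j)}_j$ in the open vote of $X(i,j)$. In this vote, $p$ passes a rival that uses $G_u$ exactly if
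$$u\ge v(i,j)\ \text{ for } j\in J^+,\qquad\qquad u<v(i,j)\ \text{ for } j\in J^-. \tag{1}$$
Among the selection votes of color $i$ that are not open, each coordinate occurs $r-1$ times. These votes therefore give $p$ exactly $(r-1)\sigma(a^1)$ points.

*Correctness.* For the "only if" part of (C2), suppose that taking the $v_i$-th vertex of each color $i$ gives an independent set. Set $v(i,j)=v_i$ for all $j$. This costs $\sum_i(\sigma(a^{v_i})-\sigma_0)\le B$, and $p$ obtains at least
$$hr\sigma^-+hr\sigma^++\sigma^--\mu$$
points. Each rival initially has at most $hr\sigma^++(hr+1)\sigma^-$ points and loses at least $\mu$ when passed. So it suffices to show that $p$ passes every rival.

By (1), rival $f(i,j,j',u)$ is passed in $X(i,j)$ if $u\ge v_i$, and in $X(i,j')$ otherwise. Each edge has an endpoint that is the $v$-th vertex of some color $i$ with $v\ne v_i$. Its rival is passed in the groups $X(i,j)$ with $j\in J^+$ if $v>v_i$, and in those with $j\in J^-$ if $v<v_i$.

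For the "if" part, consider an affordable action after which no rival beats $p$. By the choice of $B$, the open votes give $p$ at most $h\sigma^+$ points. So the score of $p$ is at most $g\sigma^+-1$. Each rival initially has at least $g(\sigma^+-1/m)>g\sigma^+-1$ points. Hence every rival is passed.

It follows that $v(i,j)\le v(i,j')$ for all $j\in J^+$ and $j'\in J^-$. Otherwise, by (1), rival $f(i,j,j',u)$ with $u=v(i,j')$ would not be passed.

Let $v_i=\max_{j\in J^+}v(i,j)$. Then, for every $j\in[r]$, the open vote of $X(i,j)$ ranks $p$ in position $a^{v_i}_j$ or higher. If $p$ were strictly higher in even one open vote, then the open votes would give $p$ at least
$$\sum_i\sigma(a^{v_i})+1\ \ge\ h\sigma^+-\frac hm+1\ >\ h\sigma^+$$
points, which is impossible. Thus $v(i,j)=v_i$ for all $i$ and $j$. By (1), the rival of an edge between two of the selected vertices would not be passed. So the selected vertices are independent. ∎

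For convex and concave functions we can use unit prices. Such a function is almost linear on a long interval, where we can place a copy of a Borda election. The deviations from linearity could break ties against $p$, so we add two votes that use the same deviations in favor of $p$.

**Lemma 3.** *Let $w$ be convex or concave, fix $\gamma>0$, and let $m$ be large. Given an instance of single-winner Borda Shift Bribery with unit prices and $n_0$ voters, and a window with at least $m^\gamma$ steps, one can compute in polynomial time a core in this window with unit prices and $n=n_0+2$ votes.*

*Proof.* Let the Borda instance have $m_0$ candidates and budget $B$. We may assume that at least $B$ unit shifts are possible in it, since a larger budget can be lowered to the number of possible unit shifts. Set $L=n_0m_0+1$, so that $L>B$, and let $\eta=1/(20nL)$.

*An almost linear interval.* The steps of the window are consecutive positions, and their heights form a monotone sequence in $[1,m^\rho]$. Cut the steps into pieces of length $10L$. In at most $\rho\ln m/\ln(1+\eta)$ pieces do the heights vary by a factor greater than $1+\eta$.

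Since $m$ is large, there are more pieces than that. So some piece $z-5L,\dots,z+5L-1$ has all its heights in $[\theta,(1+\eta)\theta]$ for some $\theta>0$. For all $i,i'\in[z-5L,z+5L]$ we get
$$\bigl|w_i-w_{i'}-\theta(i'-i)\bigr|\ \le\ 10L\eta\theta\ =\ \frac{\theta}{2n}. \tag{2}$$

*The voters.* The rivals are the candidates of the Borda instance other than $p$, and the budget is $B$. We copy its $n_0$ votes into positions $z+1,\dots,z+m_0$.

Next, we give the rivals distinct integer *radii* from $[2L,3L]$. Candidate $p$ gets radius $4L$ if $w$ is convex, and radius $L$ otherwise. Two extra votes rank the candidate of radius $a$ in positions $z-a$ and $z+a$, respectively.

Since $B<L$, candidate $p$ cannot pass a rival in an extra vote and always stays below position $z-5L$. This gives (C1).

*Correctness.* For the "only if" part, apply an affordable, successful action for the Borda instance to the copied votes. Let $\kappa=|\Delta_z-\Delta_{z+m_0}|$. The heights $\Delta_z,\dots,\Delta_{z+m_0}$ all differ from $\Delta_z$ by at most $\kappa$. The Borda lead of $p$ over each rival is nonnegative, so in the copied votes $p$ trails each rival by at most $n_0m_0\kappa$ points.

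The extra votes give $\varphi(a)=w_{z-a}+w_{z+a}$ points to the candidate of radius $a$. For $m_0\le a<4L$, the difference
$$\varphi(a+1)-\varphi(a)=\Delta_{z-a-1}-\Delta_{z+a}$$
is at least $\kappa$ in the convex case and at most $-\kappa$ in the concave case. In both cases, the extra votes give $p$ a lead of at least $L\kappa\ge n_0m_0\kappa$ over each rival. So no rival beats $p$.

For the "if" part, consider an action with $s\le B$ unit shifts after which no rival beats $p$. Suppose that $p$ passes rival $c$ in $s_c$ votes, and let $\beta$ denote the original Borda scores. After the action, the positions satisfy
$$\sum_v\bigl(\mathrm{pos}_v(c)-\mathrm{pos}_v(p)\bigr)=\beta(p)-\beta(c)+s+s_c .$$
This integer is nonnegative, because otherwise (2) would give $c$ a lead of at least $\theta/2$.

The unit shifts that pass rivals form a shift action in the Borda instance. Extend it arbitrarily to exactly $B$ unit shifts. The Borda lead of $p$ over each $c$ is then at least $\beta(p)-\beta(c)+B+s_c\ge0$. ∎

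It remains to fill the other positions with dummy candidates.

**Lemma 4.** *Consider a core with $n$ votes in a window $[x,y]$. Suppose that some position $z>y$ satisfies*
$$m-z+1\ge n(y-x+1)\qquad\text{and}\qquad w_x-w_y\le(n-1)(w_y-w_z).$$
*Then the core can be completed in polynomial time to an instance of best-$k$ Shift Bribery with $k=x$ that is equivalent to the source instance.*

*Proof.* The same $x-1$ *top dummies* take the first $x-1$ positions in all votes. Each vote has its own set of *private dummies*, which fill the free positions of the window in this vote. Each vote ranks the private dummies of the other votes last. By the first inequality, they are in position $z$ or lower. All remaining dummies are ranked below the window in every vote.

By (C1), the top dummies are never passed and always beat $p$. A private dummy has at most $w_x+(n-1)w_z$ points, which is at most $nw_y$ by the second inequality. The remaining dummies also have at most $nw_y$ points. So exactly $k-1$ dummies beat $p$, and $p$ is in a winning committee if and only if no rival beats $p$. The claim follows from (C2). ∎

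The source problems of Lemmas 2 and 3 are both W[1]-hard; for the latter this is [4, Theorem 2]. Both are solvable in polynomial time when their parameter is constant. Hence we may assume below that $n$ exceeds any given constant. Since $n=O(N)$ and $m$ is large, we may also assume that $n$ is smaller than any given positive power of $m$.

## 5 Best-*k* Rules

In a committee election, the candidates ranked above the window can simply take the other $k-1$ seats. This lets us use any part of the scoring function.

**Theorem 1.** *Let $w$ have polynomial spread, and consider best-$k$ Shift Bribery parameterized by the number $n$ of voters, with $k$ part of the input.*

1. *If $d(m)=m^{o(1)}$, then the problem is in FPT for arbitrary prices.*
2. *If $d(m)\ge m^\delta$ for some $\delta>0$ and all large $m$, then the problem with arbitrary prices is W[1]-hard, and under ETH it has no $f(n)|I|^{o(n)}$-time algorithm. If $w$ is also convex or concave, then the problem is W[1]-hard for unit prices.*

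*Proof.* *Tractability.* Passing a candidate whose position is not a step changes no score. So in each vote it suffices to leave $p$ in place or to move $p$ to a step. We try these at most $(d(m)+1)^n$ actions. Once $m$ exceeds a threshold that depends only on $n$, their number is at most $m$.

*Hardness.* We rescale $w$ as in Section 4 and look for a window that satisfies Lemma 4. Let $s=\lfloor m^{\delta/2}\rfloor$ and $\bar n=m^{\delta/4}$. We may assume that $3\le n\le\bar n$.

Set $x_0=1$. For $j\in[s]$, let $x_j$ be the position directly below the $(js)$-th step. Each window $[x_j,x_{j+1}]$ then has $s$ steps. Define
$$L_j=m-x_j+1\in[1,m]\qquad\text{and}\qquad D_j=w_{x_j}-w_{x_{j+1}}\in[1,m^\rho].$$

Call an index $j<s$ *long* if $L_j>(1+\frac1{4\bar n})L_{j+1}$. There are at most $8\bar n\ln m$ long indices. Since $m$ is large, there is a run of at least $\rho\log_2m+2$ consecutive indices none of which is long. The numbers $D_j$ lie in $[1,m^\rho]$, so they cannot more than halve at every index of this run. Thus the run contains indices $j$ and $j+1$ with $D_j\le2D_{j+1}$.

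Take $x=x_j$, $y=x_{j+1}$, and $z=x_{j+2}$. Since neither $j$ nor $j+1$ is long,
$$y-x+1\ \le\ 2(L_j-L_{j+1})\ \le\ \frac{L_{j+1}}{2\bar n}\ \le\ \frac{L_{j+2}}{\bar n}\ \le\ \frac{m-z+1}{n}.$$
Moreover, $w_x-w_y=D_j\le2D_{j+1}\le(n-1)(w_y-w_z)$.

Lemmas 2 and 4 now give a polynomial-time reduction from Multicolored Independent Set with $n=O(h)$. This proves both W[1]-hardness and the ETH bound. For convex or concave $w$, Lemmas 3 and 4 give W[1]-hardness for unit prices. ∎

The next result shows why we restrict the spread. Geometric scores are convex and pairwise distinct, yet they give a tractable problem.

**Proposition 1.** *For $w_i=2^{m-i}-1$, best-$k$ Shift Bribery with arbitrary prices is in FPT for the parameter $n$.*

*Proof.* We use the equivalent scores $2^{-i}$, and we assume that $k<m$. Then $p$ is elected if and only if its score is at least $T$, the $k$-th highest final score among the other candidates.

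For $c\ne p$, let $b(c)$ be the best initial position of $c$ in any vote, and let $b^*$ be the $k$-th smallest of these numbers. After any action, the score of $c$ lies in $[2^{-b(c)-1},n2^{-b(c)}]$. Hence $T\in[2^{-b^*-1},n2^{-b^*}]$.

Candidates with $b(c)<b^*-\log_2(2n)$ thus always score above $T$, and those with $b(c)>b^*+\log_2(2n)$ always score below $T$. The remaining ones form a set $Q$ of size $O(n\log(2n))$. For each vote, we guess how many members of $Q$ are passed. This determines $T$ and confines $p$ to an interval of positions in each vote.

We now fix the positions of $p$ one vote at a time. Let $T'$ be the number of points still needed from the remaining votes. If $T'\le0$, we take the cheapest allowed position in each of them. Otherwise, we guess the remaining vote that contributes most, which must be at least $T'/n$. Either its contribution is one of at most $\log_2n+1$ powers of two in $[T'/n,T')$, or we may take the cheapest allowed position worth at least $T'$.

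The search tree has depth $n$ and degree at most $n(\log_2n+2)$. We accept if some leaf gives an affordable, successful action. ∎

## 6 Chamberlin–Courant Rules

Under CC rules, we cannot hand the other seats to top dummies, because they would represent all the voters. The thresholds change accordingly.

**Theorem 2.** *Let $w$ be polynomially bounded, and consider CC Shift Bribery parameterized by the number $n$ of voters.*

1. *Let $w$ be convex. If $w_{\lceil m^\delta\rceil}=o(w_1)$ for every $\delta\in(0,1)$, then the problem is in FPT. If $w_{\lceil m^\delta\rceil}\ge\varepsilon w_1$ for some $\delta,\varepsilon\in(0,1)$ and all large $m$, then it is W[1]-hard.*
2. *Let $w$ be concave. If $d(m)=o(m)$, then the problem is in FPT. If $d(m)\ge\varepsilon m$ for some $\varepsilon>0$ and all large $m$, then it is W[1]-hard.*

*The algorithms work for arbitrary prices and committee sizes. The hardness results hold for unit prices and $k=1$.*

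We prove the theorem in three lemmas. The first one does not need convexity.

**Lemma 5.** *If $w$ is polynomially bounded and $w_{\lceil m^\delta\rceil}=o(w_1)$ for every $\delta\in(0,1)$, then CC Shift Bribery is in FPT.*

*Proof.* Let $\lambda$ be the number of positions worth at least $w_1/(2n)$ points. Let $Q$ be the set of candidates other than $p$ that initially hold such a position in some vote, so $|Q|\le n\lambda$. After any action, each candidate outside $Q\cup\{p\}$ gets less than $w_1/(2n)$ points from every voter.

We claim that after any action, all representatives in a winning committee $W$ belong to $Q\cup\{p\}$. Suppose that $W$ has a member $c\notin Q\cup\{p\}$. If some voter's representative were worth at most $w_1/2$, we could replace $c$ by this voter's top candidate. This would gain at least $w_1/2$ points and lose less than $w_1/2$, a contradiction. So every voter's representative is worth more than $w_1/2$, which proves the claim.

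Let $T$ be the highest final CC score of a subset of $Q$ with at most $\min(k,n)$ members. Then $p$ is in a winning committee if and only if
$$\mathrm{score}(X\cup\{p\})\ge T\quad\text{for some } X\subseteq Q \text{ with } |X|\le\min(k-1,n). \tag{3}$$
Indeed, if $p$ is in a winning committee, we take as $X$ its representatives other than $p$. If $p$ is in no winning committee, then by the claim the winning score is $T$, and every set of at most $k$ candidates that contains $p$ scores less.

The algorithm guesses $X$ and, for each vote, the number of members of $Q$ that $p$ passes. This fixes the final positions of all members of $Q$, so we can compute $T$ by enumeration. It also confines $p$ to an interval in each vote.

Each voter's contribution to the left side of (3) now depends only on the position of $p$ in this vote. The total is an integer of size at most $nw_1$. Dynamic programming over the voters and the accumulated score therefore finds the cheapest way to satisfy (3) in polynomial time.

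The running time is $(n\lambda+1)^{O(n)}|I|^{O(1)}$. Once $m$ exceeds a threshold that depends only on $n$, our assumption gives $\lambda\le m^{1/n}$, and the bound becomes $(2n)^{O(n)}|I|^{O(1)}$. ∎

**Lemma 6.** *If $w$ is polynomially bounded and convex, and $w_{\lceil m^\delta\rceil}\ge\varepsilon w_1$ for some $\delta,\varepsilon\in(0,1)$ and all large $m$, then CC Shift Bribery is W[1]-hard for unit prices and $k=1$.*

*Proof.* We may assume that $\delta\le1/2$ and $2/\varepsilon+1\le n\le m^{1/4}$. Take $x=1$, $y=\lceil m^\delta\rceil$, and $z=\lceil2m/3\rceil$. Since $w_y>0$ and $w$ is convex, all positions above $y$ are steps. So Lemma 3 provides a core in $[1,y]$.

For large $m$ we have $ny\le m/3\le m-z+1$. Convexity gives $w_z\le w_y(m-z)/(m-y)\le w_y/2$. Hence
$$(n-1)(w_y-w_z)\ \ge\ (n-1)\,\varepsilon w_1/2\ \ge\ w_1 .$$
Lemma 4 applies with $k=x=1$, where the best-$k$ and CC rules coincide. ∎

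**Lemma 7.** *Let $w$ be polynomially bounded and concave. If $d(m)=o(m)$, then CC Shift Bribery is in FPT. If $d(m)\ge\varepsilon m$ for some $\varepsilon>0$ and all large $m$, then it is W[1]-hard for unit prices and $k=1$.*

*Proof.* Let $d=d(m)$ and $x=m-d$. By concavity, the steps are $x,\dots,m-1$, so $w_x=w_1$.

*Tractability.* If $m\le n(d+1)+1$, then $m$ is bounded by a function of $n$, and we use brute force. Otherwise, some candidate $c\ne p$ is ranked above position $x$ in every vote. After any action, $c$ still gets $w_1$ points from every voter.

For $k\ge2$, every committee that contains $c$ and $p$ therefore wins. For $k=1$, candidate $p$ wins exactly if it ends in position $x$ or higher in every vote, and we compare the cost of this with the budget.

*Hardness.* We may assume that $2/\varepsilon\le n\le m^{1/4}$. Let $s=\lceil\sqrt m\rceil$ and $y=x+s$. Lemma 3 provides a core in $[x,y]$.

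By concavity, every position from $x+ns$ on is worth at most $w_1-n(w_1-w_y)$. These positions lie below the window, and for large $m$ there are at least $\varepsilon m/2\ge m/n$ of them. We can thus complete the votes so that each dummy takes one of these positions in at least one vote.

Each dummy then has at most $nw_1-n(w_1-w_y)=nw_y$ points and never beats $p$. By (C2), the resulting instance with $k=1$ is equivalent to the source instance. ∎

Lemmas 5, 6, and 7 together prove Theorem 2. Comparing it with Theorem 1 separates the two families of rules.

**Corollary 1.** *Let $w_i=\lfloor m^3/i\rfloor-m^2$. Parameterized by the number of voters, Shift Bribery is in FPT for the single-winner rule and for the CC rule, with arbitrary prices. For the best-$k$ rule it is W[1]-hard, even with unit prices.*

*Proof.* The second differences of $m^3/i$ equal $2m^3/(i(i+1)(i+2))$, which exceeds 2 for $i\le m-2$. Rounding down changes them by less than 2, so $w$ is convex. Further, $w$ is polynomially bounded, $d(m)=m-1$, and $w_{\lceil m^\delta\rceil}/w_1=O(m^{-\delta})$. Theorems 1 and 2 apply. ∎

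## 7 Conclusion

We asked why Borda scores make Shift Bribery hard for few voters while approval scores do not. For best-$k$ rules with polynomial spread, the reason is the number of distinct scores alone. For CC and single-winner rules with polynomially bounded convex or concave scores, it also matters where the points are concentrated. Borda scores lie on the hard side of both thresholds and approval scores are tractable for both families, so the difference between the families does not show on the rules studied in [4].

Three cases remain open:

- For scoring functions that are neither convex nor concave, our hardness proof needs non-unit prices, and we do not know the threshold for unit prices.
- For the same functions, we have no full classification of CC rules.
- For superpolynomial spread, Proposition 1 shows that counting distinct scores is not the right criterion, and we do not know what replaces it.
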